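\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on Gittins Indices and Upper Confidence Bounds\\ for General Gaussian Reward Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Russo showed that a patient agent's Gittins index is an upper confidence bound on the unknown mean of a Gaussian arm. This note asks what the index measures when the arm has no fixed mean. I allow rewards and observations to form any Gaussian process with bounded reward means and variances. With effective horizon $T=1/(1-\gamma)$, the index is given by an explicit formula up to an error of order $\sqrt{\log\log T}$, and this order is attained. The formula involves the concave majorant of the posterior variance in logarithmic time, and in general it is not a confidence bound. For stationary rewards it becomes one. Whenever the index diverges as $\gamma\to1$, it is within $o(1)$ of the largest, over $n\le T$, of the $(1-1/n)$-quantile of the average of the first $n$ rewards. It diverges exactly when the variance of that average is not $O(1/\log n)$.
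\end{abstract}

\section{Introduction and Related Work}

The Gittins index theorem \citep{gittins} does not require an arm to produce noisy copies of one unknown number. It holds for independent arms with general reward processes \citep{varaiya,elkaroui}. The link between Gittins indices and upper confidence bounds is much narrower. For an arm with constant mean $\theta\sim N(\mu,\sigma^2)$, observed in i.i.d.\ Gaussian noise, \citet{russo} proved that the index with discount factor $\gamma$ satisfies
\begin{equation}\label{eq:russo}
\lambda_\gamma=\mu+\sigma\Phi^{-1}(\gamma)+o(1)\qquad\text{as }\gamma\to1,
\end{equation}
where $\Phi$ is the standard normal CDF. His proof uses the fact that $\theta$ can be learned almost perfectly in a number of plays that is polylogarithmic in the horizon.

Suppose instead that the arm drifts as it is used, or that its noise has long memory, or that evidence about it arrives late. On what, if anything, is the Gittins index then a confidence bound? This note answers the question for Gaussian processes. Theorem \ref{thm:general} approximates the index with no Markov, mixing or stationarity assumption, and shows exactly how quickly an agent must learn for optimism to be correct to first order. Theorem \ref{thm:stationary} shows that stationarity alone restores a sharp equivalence, provided the confidence bound is also optimized over the horizon. It contains \eqref{eq:russo} as a special case.

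The closest earlier results concern a constant mean. \citet{chang} expand the index in a diffusion model, \citet{yao} studies the correction for discrete time, and \citet{lattimore} gives finite-time bounds on a finite-horizon index. Within their models, the estimates of \citep{chang,lattimore} are finer than mine. For changing rewards, exact indices are known for one-dimensional diffusions \citep{karatzas} and L\'evy processes \citep{kaspi}, and \citet{piray} studies the monotonicity of the index for a noisily observed random walk. Stationary Gaussian rewards appear in the restless model of \citep{grunewalder}. I know of no earlier approximation of the Gittins index for a general covariance structure.

Several ingredients come from elsewhere. The concave-majorant functional in Theorem \ref{thm:general} is the one \citet{bovier} found for the ground state of the continuous random energy model, with time running backward here. The target path in the lower bound is adapted from the optimal path in that setting \citep{mallein,addario}. The upper bound controls selection bias by relative entropy, in the spirit of \citet{russozou}. For stationary arms, the upper bound is an information relaxation, as in \citep{gutin,russo}, and the lower bound uses a counting argument familiar from ballot theorems \citep{takacs}.

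\section{Formulation and Main Results}

A \emph{Gaussian arm} is a jointly Gaussian process $(\theta_t,Y_t)_{t\ge0}$ with known law. Play number $t$ is worth $\theta_t\in\mathbb R$ and reveals a vector $Y_t$. After $t$ plays the agent knows $\Hc_t=\sigma(Y_0,\dots,Y_{t-1})$. As in \citep{weber,russo}, she pays a tax $\lambda$ per play and may retire at any time after the first play. Her value and the Gittins index are
\begin{equation}\label{eq:index}
V_\gamma^\lambda=\sup_{\tau\ge1}\E\Big[\sum_{t<\tau}\gamma^t(\theta_t-\lambda)\Big],
\qquad
\lambda_\gamma=\sup\{\lambda: V^\lambda_\gamma\ge0\}=\sup_{\tau\ge1}\frac{\E[\Gamma_\tau\bar\theta_\tau]}{\E[\Gamma_\tau]},
\end{equation}
where $\tau$ ranges over stopping times of $(\Hc_t)$ and
\[
\Gamma_n=\sum_{t<n}\gamma^t,\qquad \bar\theta_n=\frac1{\Gamma_n}\sum_{t<n}\gamma^t\theta_t,\qquad T=\frac1{1-\gamma}.
\]
The value depends on $\theta_t$ only through $\E[\theta_t\mid\Hc_t]$. So $\theta_t$ may be either the realized reward $R_t$ or that reward with unpredictable noise removed. The model behind \eqref{eq:russo} has $\theta_t\equiv\theta$ and $Y_t=R_t=\theta+W_t$.

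The formula for the index rests on a budget constraint. Imagine the agent hopes to play $n$ times and retires along the way if the news is bad. Stricter screening raises the reward on the paths that survive. But these paths must account for most of her plays. Hence, of the paths alive after a fraction $e^{-k}$ of the plan, roughly a fraction $e^{-k}$ or more must survive to the end. She can be very selective about early news and only mildly selective about late news.

To make this precise, fix $n\ge1$, let $K=\lfloor\log\Gamma_n\rfloor+1$, and define
\[
t_k=\max\{s\ge0:\Gamma_s\le e^{-k}\Gamma_n\},\qquad \rho(k)=\Var(\bar\theta_n\mid\Hc_{t_k}),\qquad k=1,\dots,K.
\]
Then $n>t_1\ge\dots\ge t_K=0$, and $t_k\ge1$ for $k<K$. With $\rho(0)=0$, the function $\rho$ is deterministic and nondecreasing, and $\rho(K)=\Var(\bar\theta_n)$. Let $\hat\rho$ be its least concave majorant on $\{0,\dots,K\}$, and set
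\begin{equation}\label{eq:bonus}
B_n=\sum_{k=1}^K\sqrt{2p_k},\qquad p_k=\hat\rho(k)-\hat\rho(k-1).
\end{equation}
Throughout, $C$ denotes a universal constant whose value may change from line to line.

\begin{thm}\label{thm:general}
Consider any Gaussian arm with $\Var(\theta_t)\le\sigma^2$ and $|\E\theta_t-\E\theta_0|\le M\sigma$ for all $t$. For every $\gamma\in(0,1)$,
\[
\Big|\lambda_\gamma-\sup_{n\ge1}\big\{\E\bar\theta_n+B_n\big\}\Big|\le C\sigma\sqrt{\log(3+M+\log T)}.
\]
\end{thm}

The bonus $B_n$ can be as large as about $\sigma\sqrt{2\log T}$, and the error bound does not depend on the observation noise. A Gaussian arm conditioned on a finite history is again a Gaussian arm, so the theorem applies at every state, with the value of $M$ for that state.

By the Cauchy--Schwarz inequality, $B_n\le\sqrt{2K\Var(\bar\theta_n)}$, which is the usual confidence width. Equality holds exactly when $\rho$ lies below its chord. This gives the following criterion.

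\begin{cor}\label{cor:learning}
Let $\theta_t\equiv\theta\sim N(\mu,\sigma^2)$ with $\sigma>0$, and let the law of the observations depend on $\gamma$. Then $\lambda_\gamma-\mu\sim\sigma\Phi^{-1}(\gamma)$ as $\gamma\to1$ if and only if
\begin{equation}\label{eq:learning}
\limsup_{\gamma\to1}\Var\big(\theta\mid\Hc_{\lfloor T^x\rfloor}\big)\le(1-x)\sigma^2\qquad\text{for every }x\in(0,1).
\end{equation}
\end{cor}

Very slow learning therefore suffices: half of the variance may remain after $\sqrt T$ plays. The next corollary shows a similar threshold for a drifting arm that does not depend on $\gamma$.

\begin{cor}\label{cor:drift}
Let $Y_t=\theta_t$ be a centered Gaussian process with independent increments and $\Var(\theta_t)=\log^\kappa(1+t)$, where $\kappa>0$. Then, as $\gamma\to1$,
\[
\frac{\lambda_\gamma}{(\log T)^{\kappa/2}\,\Phi^{-1}(\gamma)}\longrightarrow
\begin{cases}1,&\kappa\le1,\\ 2\sqrt\kappa/(1+\kappa),&\kappa>1.\end{cases}
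\]
\end{cor}

The denominator is asymptotic to the $\gamma$-quantile of $\theta_{\lfloor T\rfloor}$. So the confidence bound is correct up to the case $\kappa=1$, where the steps have variance about $1/t$, and is too large by a constant factor beyond it. Stationary arms never suffer such a loss.

\begin{thm}\label{thm:stationary}
Let $\theta_t=Y_t=R_t$ be any stationary Gaussian sequence with mean $\mu$ and variance $\sigma_R^2>0$. Define
\[
v_n=\Var\Big(\frac1n\sum_{t<n}R_t\Big),\qquad U_\gamma=\max_{1\le n\le T}\sqrt{2v_n\log n},\qquad u=3+\frac{U_\gamma}{\sigma_R}.
\]
For every $\gamma\in(0,1)$,
\[
|\lambda_\gamma-\mu-U_\gamma|\le C\sigma_R\frac{\log u}{u}.
\]
In particular, if $U_\gamma\to\infty$, then
\begin{equation}\label{eq:quantile}
\lambda_\gamma=\max_{2\le n\le T}\Big\{\mu+\sqrt{v_n}\,\Phi^{-1}\Big(1-\frac1n\Big)\Big\}+o(1)\qquad\text{as }\gamma\to1.
\end{equation}
The same statements hold if the first play reveals all future rewards.
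\end{thm}

\begin{cor}\label{cor:stationary}
(a) The index of a stationary Gaussian arm stays bounded as $\gamma\to1$ if and only if $v_n=O(1/\log n)$.

(b) Let $R_t=\theta+W_t$, where $\theta\sim N(\mu,\sigma^2)$, $\sigma>0$, and $(W_t)$ is a centered stationary Gaussian sequence independent of $\theta$. Then \eqref{eq:russo} holds if and only if $\Var(\frac1n\sum_{t<n}W_t)=o(1/\sqrt{\log n})$.
\end{cor}

\begin{remark}
If $\Cov(R_0,R_t)\sim(\log t)^{-\alpha}$ with $0<\alpha<1$, then $v_n\sim(\log n)^{-\alpha}$ and so $\lambda_\gamma\sim\sqrt2(\log T)^{(1-\alpha)/2}$. The long-run average reward of this arm is known in advance to equal $\mu$, yet a patient enough agent will pay any tax to try it. The rate $1/\log n$ is also the critical one for maxima of stationary Gaussian sequences \citep{berman,mittal}.
\end{remark}

\begin{remark}\label{rem:sharp}
The orders of both error terms are attained. There are arms with $\sigma=1$ and $M=0$ for which the error in Theorem \ref{thm:general} has order $\sqrt{\log\log T}$, and a stationary arm for which the error in Theorem \ref{thm:stationary} has order $(\log u)/u$. These examples and the proofs of the corollaries are in the appendix.
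\end{remark}

\section{Analysis}

\subsection{Technical Preliminaries}

\paragraph{Gaussian estimates.} Let $\phi$ be the standard normal density. We use the relation $1-\Phi(z)\sim\phi(z)/z$ and its consequence
\begin{equation}\label{eq:mills}
\Phi^{-1}(1-e^{-z^2/2})=z-(1+o(1))\frac{\log z}{z}\qquad\text{as }z\to\infty.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $X\sim N(0,v)$ with $0<v\le1$. For $y\ge0$ and any event $A$ of positive probability,
\[
\E[(X-y)^+]\le e^{-y^2/(2v)},\qquad \E\big[|X|\bigm|A\big]\le\sqrt{2\log(2/\Prob(A))}.
\]
\end{lemma}
\begin{proof}
First, $\E[(X-y)^+]\le\E[X\mathbf 1\{X>y\}]=\sqrt v\,\phi(y/\sqrt v)$. Second, Jensen's inequality gives $\exp(\beta\E[|X|\mid A])\le2e^{\beta^2/2}/\Prob(A)$ for all $\beta>0$. Optimize over $\beta$.
\end{proof}

\paragraph{Concave majorants.} Write $a_k=\rho(k)-\rho(k-1)\ge0$. The slopes $p_k$ are nonnegative and nonincreasing. Let $K'$ be the number of them that are positive.

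\begin{lemma}\label{lem:hull}
We have $a_k=0$ for $k>K'$, and $\sum_{i\le k}a_i/p_i\le k$ for $k\le K'$. For any function $f$,
\[
\sum_{k\le K'}f(p_k)\,a_k=\sum_{k\le K'}f(p_k)\,p_k .
\]
\end{lemma}
\begin{proof}
Take a maximal interval $[k_0,k_1]$ on which $\hat\rho$ is linear, with slope $p$. There $\rho\le\hat\rho$, with equality at both endpoints. So $\sum_{k_0<i\le k}a_i\le(k-k_0)p$ for $k_0\le k\le k_1$, with equality at $k=k_1$. All three claims follow by considering these intervals in turn.
\end{proof}

We also use summation by parts in the following form. If $c_1\ge\dots\ge c_J\ge0$ and $\sum_{i\le k}x_i\le k+b$ for all $1\le k\le J$, then
\begin{equation}\label{eq:abel}
\sum_{k\le J}c_kx_k\le\sum_{k\le J}c_k+bc_1 .
\end{equation}

\subsection{Reduction to Independent Increments}

The index commutes with shifts and positive scalings of the rewards. So in proving Theorem \ref{thm:general} we take $\sigma=1$ and $\E\theta_0=0$. Put
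\[
\ell=3+M+\log T,\qquad G=\sup_n\{\E\bar\theta_n+B_n\}.
\]
For every $n$ we have $\sum_kp_k=\sum_ka_k\le1$, $K\le\ell$ and $M+\sqrt{2K}\le\ell$. Hence $G\le\ell$, and taking $n=1$ shows $G\ge0$.

For fixed $n$, let $\Gc_0$ be the $\sigma$-algebra of all events, let $\Gc_k=\Hc_{t_k}$ for $k\ge1$, and define
\[
D_k=\E[\bar\theta_n\mid\Gc_{k-1}]-\E[\bar\theta_n\mid\Gc_k],\qquad\text{so that}\qquad \bar\theta_n=\E\bar\theta_n+\sum_{k=1}^KD_k .
\]
The variable $D_k$ is $\Gc_{k-1}$-measurable with law $N(0,a_k)$. It is jointly Gaussian with, and uncorrelated with, the observations generating $\Gc_k$. It is therefore independent of $\Gc_k$, and $D_1,\dots,D_K$ are independent. Note that a larger $k$ corresponds to earlier news.

\subsection{Upper Bound on the Gittins Index}

Conditioning on an event can raise the mean of $D_k$ only by spending relative entropy. Markov's inequality limits the probability that the agent is still playing at time $t_k$, and this limits the entropy that remains to be spent afterward.

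\begin{lemma}\label{lem:entropy}
Let $\tau\ge1$ be a stopping time, let $A\subseteq\{\tau\ge n\}$ have positive probability, and put $q=\Gamma_n\Prob(A)/\E[\Gamma_\tau]\in(0,1]$. Then
\[
\E[\bar\theta_n\mid A]\le\E\bar\theta_n+B_n+\sqrt{2\log(1/q)} .
\]
\end{lemma}
\begin{proof}
Let $Q=\Prob(\cdot\mid A)$ and $b=\log(1/q)$. The density of $Q$ on $\Gc_k$ is $f_k=\Prob(A\mid\Gc_k)/\Prob(A)$. Put $H_k=\E_Q[\log f_k]$, so that $H_0=\log(1/\Prob(A))$. For $k\ge1$, the event $\{\tau>t_k\}$ belongs to $\Gc_k$ and contains $A$, so $f_k$ vanishes outside it. On that event $\Gamma_\tau>e^{-k}\Gamma_n$. By the inequalities of Jensen and Markov,
\[
e^{-H_k}\le\E_Q[1/f_k]=\Prob(f_k>0)\le\Prob(\tau>t_k)\le e^k\,\E[\Gamma_\tau]/\Gamma_n .
\]
Thus the increments $h_k=H_{k-1}-H_k$ satisfy $\sum_{i\le k}h_i=H_0-H_k\le k+b$.

Since $D_k$ is independent of $\Gc_k$, for any $c>0$ we have
\[
\E_Q\big[e^{D_k/c}f_k/f_{k-1}\big]\le\E\big[e^{D_k/c}f_k\big]=e^{a_k/(2c^2)} .
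\]
Jensen's inequality then gives $\E_Q[D_k]\le a_k/(2c)+ch_k$. For $k>K'$ we have $D_k=0$. For $k\le K'$ choose $c=c_k=\min\{\sqrt{p_k/2},\,1/\sqrt{2b}\}$, which is a function of $p_k$ and is nonincreasing in $k$. By Lemma \ref{lem:hull} and \eqref{eq:abel},
\[
\sum_{k\le K'}\frac{a_k}{2c_k}=\sum_{k\le K'}\frac{p_k}{2c_k}\le\frac{B_n}2+\sqrt{\frac b2},
\qquad
\sum_{k\le K'}c_kh_k\le\frac{B_n}2+\sqrt{\frac b2}.
\]
Adding these proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
$\lambda_\gamma\le G+C\sqrt{\log\ell}$.
\end{lemma}
\begin{proof}
By dominated convergence, it suffices to bound the ratio in \eqref{eq:index} for bounded $\tau$. Partition the sample space into the events $A_i=\{e^{i/\ell}\le\Gamma_\tau<e^{(i+1)/\ell}\}$ and discard the null ones. At most $1+\ell\log T\le\ell^2$ remain. Let $n_i$ and $n_i'$ be the smallest and largest values of $\tau$ on $A_i$, and let $q_i=\Gamma_{n_i}\Prob(A_i)/\E[\Gamma_\tau]$. Then
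\[
\sum_iq_i\le1,\qquad \Prob(A_i)\ge\frac{q_i}{T},\qquad \Gamma_{n_i'}-\Gamma_{n_i}\le\frac{2}{\ell}\,\Gamma_{n_i}.
\]
By Lemma \ref{lem:gauss}, for every $t$,
\[
\E\big[|\theta_t|\bigm|A_i\big]\le M+\sqrt{2\log(2T/q_i)}\le\ell+\sqrt{2\log(1/q_i)} .
\]
On $A_i$ we have $\Gamma_\tau\bar\theta_\tau\le\Gamma_{n_i}\bar\theta_{n_i}+\sum_{n_i\le t<n_i'}\gamma^t|\theta_t|$. Applying Lemma \ref{lem:entropy} to the first term gives
\[
\frac{\E[\Gamma_\tau\bar\theta_\tau]}{\E[\Gamma_\tau]}\le\sum_iq_i\Big(G+2+2\sqrt{2\log(1/q_i)}\Big)\le G+2+2\Big(2\sum_iq_i\log\frac1{q_i}\Big)^{1/2}.
\]
The last sum is at most the entropy of a distribution on at most $\ell^2+1$ points, and so at most $\log(\ell^2+1)$.
\end{proof}

\subsection{Lower Bound on the Gittins Index}

The agent now follows a target path for her posterior mean and retires when she strays from it. The best allocation in the preceding argument spends entropy $a_k/p_k$ on $D_k$. We spend slightly less, which leaves room for random fluctuations and keeps the cost of failed attempts small. Together with Lemma \ref{lem:upper}, the next lemma proves Theorem \ref{thm:general}.

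\begin{lemma}\label{lem:lower}
For every $n$, $\ \lambda_\gamma\ge\E\bar\theta_n+B_n-C\sqrt{\log\ell}$.
\end{lemma}
\begin{proof}
\emph{The target.} For $k\le K$, set
\[
\alpha_k=\Big(1-\frac{22}{\sqrt k}-\frac{2\log\ell}{k}\Big)^+,\qquad \beta_k=\sqrt{2\alpha_k/p_k},\qquad \epsilon_k=\tfrac12\beta_k^2a_k,
\]
with $\beta_k=0$ when $k>K'$. As $\alpha_k$ is nondecreasing, Lemma \ref{lem:hull} gives
\begin{equation}\label{eq:budget}
\sum_{i\le k}\epsilon_i\le\alpha_kk .
\end{equation}
Lemma \ref{lem:hull} also gives $B_n=\sum_{k\le K'}\sqrt{2p_k}\,a_k/p_k$. Using $\sqrt{\alpha_k}\ge\alpha_k$, then \eqref{eq:abel} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:target}
\begin{split}
B_n-\sum_k\beta_ka_k&\le\sum_{k\le K'}(1-\alpha_k)\sqrt{2p_k}\,\frac{a_k}{p_k}\le\sum_{k\le K'}(1-\alpha_k)\sqrt{2p_k}\\
&\le\Big(2\sum_{k\le K}(1-\alpha_k)^2\Big)^{1/2}\le C\sqrt{\log\ell}.
\end{split}
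\end{equation}
The last step uses $K\le\ell$ and $1-\alpha_k\le22/\sqrt k+\min\{1,(2\log\ell)/k\}$.

\emph{The policy.} Call $k\le K$ \emph{active} if $\alpha_k>0$. The active indices form a possibly empty interval that ends at $K$ and does not contain $1$. Let $I_j$ be the set of active indices in $[2^j,2^{j+1})$, and let $s_j^2=\sum_{i\in I_j}a_i$. For $k\in I_j$, define
\[
Z_k=\sum_{i\in I_j,\,i\ge k}\beta_i(D_i-\beta_ia_i),\qquad Z_k'=\sum_{i\in I_j,\,i\ge k}(D_i-\beta_ia_i).
\]
Say that test $k$ is passed if $|Z_k|\le4\cdot2^{j/2}$ and $|Z'_k|\le2s_j$. Its outcome is known after $t_{k-1}\ge1$ plays. The agent runs the tests at these times, in decreasing order of $k$. She retires at the first failure, or after $n$ plays if there is none. Let $A$ be the event that all tests are passed, and $F_k$ the event that test $k$ is the first to fail.

\emph{Survival probabilities.} Fix a nonempty group $I_j$. For $k\in I_j$, the variable
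\[
\mathcal L_k=\exp\Big(\sum_{i\in I_j,\,i\ge k}(\beta_iD_i-\epsilon_i)\Big)=\exp\Big(Z_k+\sum_{i\in I_j,\,i\ge k}\epsilon_i\Big)
\]
has mean one. Under the measure with density $\mathcal L_{\min I_j}$, the variables $D_i-\beta_ia_i$, $i\in I_j$, are independent with laws $N(0,a_i)$. By \eqref{eq:budget}, $Z_{\min I_j}$ has variance $2\sum_{i\in I_j}\epsilon_i\le4\cdot2^j$. Kolmogorov's maximal inequality, applied to $Z$ and to $Z'$, shows that under this measure all tests in $I_j$ are passed with probability at least $1/2$. Changing the measure back,
\[
\Prob(\text{all tests in $I_j$ are passed})\ge\exp\Big(-\sum_{i\in I_j}\epsilon_i-5\cdot2^{j/2}\Big).
\]
In the other direction, for $k\in I_j$,
\[
\Prob(\text{all tests $i>k$ in $I_j$ are passed})\le\exp\Big(-\sum_{i\in I_j,\,i>k}\epsilon_i+4\cdot2^{j/2}\Big).
\]
This is Markov's inequality for $\mathcal L_{k+1}$, and is trivial if $k=\max I_j$. Different groups are independent, so for $k\in I_j$,
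\begin{equation}\label{eq:ratio}
\frac{\Prob(F_k)}{\Prob(A)}\le\exp\Big(\sum_{i\le k}\epsilon_i+4\cdot2^{j/2}+5\sum_{j'\le j}2^{j'/2}\Big)\le e^{\alpha_kk+22\sqrt k}=\frac{e^k}{\ell^2}.
\end{equation}
Multiplying the lower bounds over all groups also gives $\Prob(A)\ge e^{-K}$.

\emph{The payoff.} Inactive increments are centered and independent of $A$. On $A$, each group satisfies $\sum_{i\in I_j}D_i\ge\sum_{i\in I_j}\beta_ia_i-2s_j$. Since $\sum_js_j\le\sqrt{1+\log_2K}$, \eqref{eq:target} gives
\[
\E[\bar\theta_n\mid A]\ge g:=\E\bar\theta_n+B_n-C\sqrt{\log\ell}.
\]
Set the tax to $\lambda=g-7\le\ell$. Then $A$ contributes at least $7\Gamma_n\Prob(A)$ to the expected payoff. On $F_k$ the agent makes $s=t_{k-1}$ plays and loses $\Gamma_s(\lambda-\bar\theta_s)$, where $\Gamma_s\le e^{1-k}\Gamma_n$ and
\[
\lambda-\bar\theta_s\le2\ell+\big(\E\bar\theta_s-\bar\theta_s-\sqrt{2K}\big)^+ .
\]
By Lemma \ref{lem:gauss}, the last term has mean at most $e^{-K}\le\Prob(A)$. So by \eqref{eq:ratio} the total expected loss from failures is at most
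\[
\sum_{k=2}^Ke^{1-k}\Gamma_n\Big(\frac{2e^k}{\ell}+1\Big)\Prob(A)\le(2e+1)\Gamma_n\Prob(A)\le7\Gamma_n\Prob(A).
\]
Hence $V_\gamma^\lambda\ge0$ and $\lambda_\gamma\ge g-7$.
\end{proof}

\subsection{Upper Bound for Stationary Arms}

For Theorem \ref{thm:stationary} we normalize $\mu=0$ and $\sigma_R=1$, so that $v_n\le1$. Given a tax $\lambda$, write $X_t=R_t-\lambda$ and $S_k=\sum_{t<k}X_t$. The upper bound lets the agent see the whole future. Her profit over a long stretch is then controlled by cutting the stretch into slightly shorter blocks.

\begin{lemma}\label{lem:statupper}
There is a universal constant $\Lambda_0$ such that, with $\Lambda=\max\{U_\gamma,\Lambda_0\}$,
\[
\lambda_\gamma\le\Lambda+15\,\frac{\log\Lambda}{\Lambda}.
\]
This holds even if $\tau\ge1$ in \eqref{eq:index} may be an arbitrary random time.
\end{lemma}
\begin{proof}
Put $y=\Lambda+14(\log\Lambda)/\Lambda$ and $\lambda=y+1/\Lambda$. Let $N$ be independent of the rewards, with $\Prob(N>t)=\gamma^t$. For each $r$, the sum $\sum_{t<r}\gamma^tX_t$ is the average of $S_{r\wedge N}$ over $N$. Separating the first play and using stationarity,
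\[
V^\lambda_\gamma\le-\lambda+\gamma\,\E\Big[\sup_{r\ge0}\sum_{t<r}\gamma^tX_t\Big]\le-\lambda+\E\Big[\max_{k\le N}S_k^+\Big].
\]
We show that the last expectation is at most $8$, which suffices when $\Lambda_0\ge8$. It is at most $T\,\E[X_0^+]\le Te^{-\Lambda^2/2}$, so we may assume $T>e^{\Lambda^2/2}$. Let $n_0$ be the least power of two with $n_0\ge e^{\Lambda^2/2}$. The indices $k<n_0$ contribute at most $n_0\E[X_0^+]\le2$.

Now take a power of two $n\ge n_0$, and set
\[
\bar n=\min\{n,T\},\qquad z=\sqrt{2\log\bar n}\ge\Lambda,\qquad m=\lceil\bar n/z^3\rceil .
\]
If $\Lambda_0$ is large, then $m\le2\bar n/z^3\le\bar n$ and $\log m\ge z^2/4$. Let $\bar R_1,\bar R_2,\dots$ be the averages of consecutive blocks of $m$ rewards. For $n\le k<2n$ we have $S_k\le\sum_{t<k}(R_t-y)-n/\Lambda$. Splitting this sum into complete blocks and fewer than $m$ leftover terms gives
\begin{equation}\label{eq:blocks}
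\max_{n\le k<2n}S_k^+\le m\sum_{i\le2n/m}(\bar R_i-y)^++m\sum_{t<2n}\Big(R_t-\frac{n}{m\Lambda}\Big)^+ .
\end{equation}
Here $n/(m\Lambda)\ge z^2/2$. Also $2v_m\log m\le\Lambda^2$, and $(\log x)/x^2$ is decreasing for $x\ge2$, so
\[
\frac{y^2}{2v_m}\ge\Big(1+28\,\frac{\log\Lambda}{\Lambda^2}\Big)\log m\ge\log m+7\log z .
\]
(If $v_m=0$, the first sum in \eqref{eq:blocks} vanishes.) By Lemma \ref{lem:gauss}, for large $\Lambda_0$ the expectation of \eqref{eq:blocks} is at most
\[
\frac{2n}{mz^7}+2nm\,e^{-z^4/8}\le\frac{2n}{\bar n}\Big(z^{-4}+e^{z^2-z^4/8}\Big)\le\frac{n}{\bar n\log^2\bar n}.
\]
This range of $k$ matters only if $N\ge n$, which has probability $\gamma^{n-1}$. The powers of two with $n\le T$ therefore contribute at most $\sum_{j\ge1}(j\log2)^{-2}<4$. Those with $n>T$ contribute at most $T^{-1}\sum_n n\gamma^{n-1}\le2$, because $n\gamma^{n-1}\le2\sum_{n/2\le t<n}\gamma^t$. The total is at most $8$.
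\end{proof}

\subsection{Lower Bound for Stationary Arms}

The matching policy computes no posterior. The agent tracks her cumulative profit and retires when it is gone or when it reaches a target. If a stretch of $n$ rewards is very profitable, this rule wins from many starting points within the stretch. By stationarity, time zero is as likely to be such a point as any other.

\begin{lemma}\label{lem:statlower}
If $U_\gamma$ exceeds a universal constant, then $\lambda_\gamma\ge U_\gamma-8(\log U_\gamma)/U_\gamma$.
\end{lemma}
\begin{proof}
Let $n\le T$ attain the maximum defining $U_\gamma$, and set
\[
z=\sqrt{2\log n}\ge U_\gamma,\qquad \lambda=\sqrt{v_n}\Big(z-\frac{6\log z}{z}\Big)-\frac2z,\qquad h=\frac nz .
\]
Then $0\le U_\gamma-8(\log U_\gamma)/U_\gamma\le\lambda\le z$, so it suffices to show $V^\lambda_\gamma\ge0$.

Call $j\ge0$ a \emph{winning start} if for some $1\le r\le n$ we have $S_{j+r}\ge S_j+h$ and $S_{j+i}>S_j$ for all $1\le i\le r$. By stationarity, this has a probability $\pi_0$ that does not depend on $j$. Consider the event
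\[
\mathcal E=\Big\{S_n\ge2h,\ \max_{t<n}R_t\le2z\Big\}.
\]
For large $z$, the relation $1-\Phi(z)\sim\phi(z)/z$ gives
\[
\Prob(\mathcal E)\ge1-\Phi\Big(z-\frac{6\log z}z\Big)-ne^{-2z^2}\ge\frac{z^5}{3n}.
\]
On $\mathcal E$, take any level $x\in[0,h]$ and let $j\le n$ be the last index with $S_j\le x$. Then $j<n$, and $j$ is a winning start with $r=n-j$. Moreover $x$ lies in $[S_j,S_{j+1})$, an interval of length at most $2z$. These intervals cover $[0,h]$, so there are at least $h/(2z)$ winning starts in $\{0,\dots,n-1\}$. Taking expectations gives $n\pi_0\ge\Prob(\mathcal E)h/(2z)$, and hence $\pi_0h\ge z^2/6$.

Let $\tau$ be the first $k\ge1$ with $S_k\notin(0,h)$, capped at $n$. Summation by parts gives
\[
\sum_{t<\tau}\gamma^tX_t=\gamma^{\tau-1}S_\tau+(1-\gamma)\sum_{k=1}^{\tau-1}\gamma^{k-1}S_k\ge\gamma^{\tau-1}S_\tau,
\]
and $\gamma^{\tau-1}\ge(1-1/T)^{T-1}\ge1/e$. If $0$ is a winning start, then $S_\tau\ge h$. In all cases $S_\tau\ge X_{\tau-1}\ge-z-\max_{t<n}|R_t|$. Since $\E[\max_{t<n}|R_t|]\le\sqrt{2\log(2n)}\le2z$,
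\[
V_\gamma^\lambda\ge\frac{\pi_0h}{e}-3z\ge\frac{z^2}{6e}-3z\ge0
\]
for large $z$.
\end{proof}

Lemmas \ref{lem:statupper} and \ref{lem:statlower}, with the trivial bound $\lambda_\gamma\ge0$ when $U_\gamma$ is small, prove the inequality in Theorem \ref{thm:stationary}. Both lemmas apply when the first play reveals the future. Finally, $\Phi^{-1}(1-1/n)\le\sqrt{2\log n}$ for all $n\ge2$. If $U_\gamma\to\infty$, the maximizing $n$ tends to infinity, and the gap in this inequality vanishes there by \eqref{eq:mills}. This gives \eqref{eq:quantile}.

\section{Limitations and Open Problems}

The constants in these proofs are large, so the formulas describe the index of a very patient agent and are not meant for numerical use. The error in Theorem \ref{thm:general} can also exceed the main term. This happens when nearly all information arrives on the time scale of the horizon itself. The theorems concern indices, and I have not bounded the loss from using the approximations in a multi-armed problem.

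Theorem \ref{thm:stationary} gives the index of a fresh arm. This is the best discounted average reward available to an agent who may replace the arm by an independent copy at any time \citep{katehakis}. After some rewards are observed, the posterior process is usually not stationary, and only Theorem \ref{thm:general} applies. An approximation with vanishing error at those states remains open. Another direction is to extend Theorem \ref{thm:stationary} to non-Gaussian rewards, since its proof uses normality only through the tails of single rewards and of block averages.

\begin{thebibliography}{99}
\small

\bibitem[Addario-Berry and Maillard(2018)]{addario}
L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.

\bibitem[Berman(1964)]{berman}
S.~M. Berman. Limit theorems for the maximum term in stationary sequences. \emph{Annals of Mathematical Statistics}, 35, 1964.

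\bibitem[Bovier and Kurkova(2004)]{bovier}
A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 40, 2004.

\bibitem[Chang and Lai(1987)]{chang}
F.~Chang and T.~L. Lai. Optimal stopping and dynamic allocation. \emph{Advances in Applied Probability}, 19, 1987.

\bibitem[El~Karoui and Karatzas(1993)]{elkaroui}
N.~El~Karoui and I.~Karatzas. General Gittins index processes in discrete time. \emph{Proceedings of the National Academy of Sciences}, 90, 1993.

\bibitem[Gittins and Jones(1974)]{gittins}
J.~C. Gittins and D.~M. Jones. A dynamic allocation index for the sequential design of experiments. In \emph{Progress in Statistics}. North-Holland, 1974.

\bibitem[Gr\"unew\"alder and Khaleghi(2017)]{grunewalder}
S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless bandit problem. arXiv:1702.06972, 2017.

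\bibitem[Gutin and Farias(2016)]{gutin}
E.~Gutin and V.~F. Farias. Optimistic Gittins indices. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Karatzas(1984)]{karatzas}
I.~Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. \emph{Annals of Probability}, 12, 1984.

\bibitem[Kaspi and Mandelbaum(1995)]{kaspi}
H.~Kaspi and A.~Mandelbaum. L\'evy bandits: multi-armed bandits driven by L\'evy processes. \emph{Annals of Applied Probability}, 5, 1995.

\bibitem[Katehakis and Veinott(1987)]{katehakis}
M.~N. Katehakis and A.~F. Veinott. The multi-armed bandit problem: decomposition and computation. \emph{Mathematics of Operations Research}, 12, 1987.

\bibitem[Lattimore(2016)]{lattimore}
T.~Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Mallein(2015)]{mallein}
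B.~Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. \emph{Stochastic Processes and their Applications}, 125, 2015.

\bibitem[Mittal and Ylvisaker(1975)]{mittal}
Y.~Mittal and D.~Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Processes and their Applications}, 3, 1975.

\bibitem[Piray(2026)]{piray}
P.~Piray. Not all uncertainty is alike: volatility, stochasticity, and exploration. arXiv:2605.19215, 2026.

\bibitem[Russo(2019)]{russo}
D.~Russo. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. arXiv:1904.04732, 2019.

\bibitem[Russo and Zou(2016)]{russozou}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[Tak\'acs(1967)]{takacs}
L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.

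\bibitem[Varaiya et~al.(1985)]{varaiya}
P.~Varaiya, J.~Walrand, and C.~Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Transactions on Automatic Control}, 30, 1985.

\bibitem[Weber(1992)]{weber}
R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2, 1992.

\bibitem[Yao(2006)]{yao}
Y.-C. Yao. Some results on the Gittins index for a normal reward process. In \emph{Time Series and Related Topics}, IMS Lecture Notes--Monograph Series 52, 2006.

\end{thebibliography}

\appendix

\section{Omitted Technical Details}

Write $L=\log T$, so that $K\le L+1$. We use the fact that, uniformly in $\gamma$, $n$ and $k$,
\begin{equation}\label{eq:clock}
\log(1+t_k)=K-k+O(1).
\end{equation}
Indeed, $1+t_k\ge\Gamma_{t_k+1}>e^{-k}\Gamma_n$. Also $\Gamma_s\ge\min\{s,T\}/2$ for all $s$, and $\Gamma_{t_k}<T/2$, so $t_k\le2e^{-k}\Gamma_n$.

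\subsection{Proof of Corollary \ref{cor:learning}}

Take $\mu=0$ and $\sigma=1$. For each $n$, the slopes $(p_k)$ form a nonincreasing probability vector. Its total variation distance from the uniform vector is
\[
d_n=\max_{0\le k\le K}\{\hat\rho(k)-k/K\}=\max_{0\le k\le K}\{\rho(k)-k/K\}.
\]
Now $B_n/\sqrt{2K}=\sum_k\sqrt{p_k/K}$, while the sums of $\min\{p_k,1/K\}$ and of $\max\{p_k,1/K\}$ are $1-d_n$ and $1+d_n$. A termwise comparison and the Cauchy--Schwarz inequality give
\[
1-d_n\le B_n/\sqrt{2K}\le\sqrt{1-d_n^2}.
\]
So by Theorem \ref{thm:general}, $\lambda_\gamma\sim\sqrt{2L}$ if and only if there are horizons $n=n(\gamma)$ with $K\sim L$ and $d_n\to0$.

Suppose such horizons exist, and let $0<x'<x<1$. By \eqref{eq:clock}, the index $k=\lceil(1-x')K\rceil$ eventually has $t_k\le T^x$. Then $\Var(\theta\mid\Hc_{\lfloor T^x\rfloor})\le\rho(k)\le1-x'+o(1)$, and letting $x'\uparrow x$ gives \eqref{eq:learning}.

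Conversely, assume \eqref{eq:learning} and take $n=\lceil T\rceil$, so that $K\sim L$. Consider any indices $k\ge1$ with $k/K\to y$ along a sequence of discount factors. If $y<1$, then eventually $t_k\ge T^x$ for each $x\in(0,1-y)$, so $\limsup\rho(k)\le y$. If $y=1$, this bound is trivial. Hence $d_n\to0$. \qed

\subsection{Proof of Corollary \ref{cor:drift}}

We first check that \eqref{eq:bonus} is stable under perturbations of $\rho$. For any nondecreasing $\rho$ with $\rho(0)=0$, the value of \eqref{eq:bonus} is
\[
B(\rho)=\inf_{c_1\ge\dots\ge c_K>0}\ \sum_k\Big(\frac{a_k}{2c_k}+c_k\Big).
\]
Indeed, by Lemma \ref{lem:hull} and \eqref{eq:abel}, the sum is at least
\[
\sum_{k\le K'}a_k\Big(\frac1{2c_k}+\frac{c_k}{p_k}\Big)\ge\sum_{k\le K'}a_k\sqrt{2/p_k}=\sum_k\sqrt{2p_k},
\]
and $c_k=\sqrt{p_k/2}+\eta$ approaches this value as $\eta\downarrow0$. Suppose $\rho'$ is another such function with $|\rho-\rho'|\le\delta$. Replacing each $c_k$ by $c_k+\eta$ and summing by parts gives $B(\rho')\le B(\rho)+\eta K+\delta/\eta$. Therefore
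\begin{equation}\label{eq:stable}
|B(\rho)-B(\rho')|\le2\sqrt{\delta K}.
\end{equation}

Now freeze $\theta_t$ after time $\lceil T^2\rceil$, keeping the same observations. This changes each ratio in \eqref{eq:index} by at most $\sum_{t>T^2}\gamma^t\log^{\kappa/2}(1+t)=o(1)$. Theorem \ref{thm:general} then applies with $M=0$ and $\sigma^2=O(L^\kappa)$.

The increment $\theta_t-\theta_{t-1}$ enters $\bar\theta_n$ with weight $\omega_t=(1-\Gamma_t/\Gamma_n)^+\ge1-t/\Gamma_n$. Since $\omega_{t+1}/\omega_t=1-1/\Gamma_{n-t}$ for $t<n$, we also have $\omega_t\le e^{-t/\Gamma_n}$. So the weight is $1-o(1)$ for $t\le\Gamma_n/L$ and $o(1)$ for $t\ge L\Gamma_n$. The increments in between have total variance $o(L^\kappa)$. With \eqref{eq:clock}, this gives
\[
\rho(k)=K^\kappa-(K-k)^\kappa+o(L^\kappa)
\]
uniformly in $n$ and $k$. By \eqref{eq:stable}, dropping the error term changes $B_n$ by $o(L^{(\kappa+1)/2})$. For $\kappa\le1$ the remaining function is convex, so its bonus is $\sqrt{2K^{\kappa+1}}$. For $\kappa>1$ it is concave, so its bonus is
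\[
\sum_{k\le K}\sqrt{2\big(k^\kappa-(k-1)^\kappa\big)}\sim\frac{2\sqrt\kappa}{1+\kappa}\sqrt{2K^{\kappa+1}} .
\]
Both bonuses increase with $K$, whose largest value is $L+O(1)$. \qed

\subsection{Proof of Corollary \ref{cor:stationary}}

Part (a) is immediate from Theorem \ref{thm:stationary}. For (b), write $v_n=\sigma^2+w_n$. Then $U_\gamma\to\infty$, so \eqref{eq:russo} is equivalent to $U_\gamma-\sigma\sqrt{2L}\to0$. We have
\[
\sqrt{2v_n\log n}=\sigma\sqrt{2\log n}+\delta_n,\qquad \delta_n=\frac{w_n\sqrt{2\log n}}{\sqrt{v_n}+\sigma}\ge0 .
\]
If $\delta_n\to0$, then $U_\gamma\le\sigma\sqrt{2L}+o(1)$ because the maximizing $n$ tends to infinity, and $n=\lfloor T\rfloor$ gives the reverse inequality. Conversely, when $T=n$ is an integer, $U_\gamma-\sigma\sqrt{2L}\ge\delta_n$. So \eqref{eq:russo} holds exactly when $\delta_n\to0$, that is, when $w_n\sqrt{\log n}\to0$. \qed

\subsection{The Examples in Remark \ref{rem:sharp}}

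Let $\xi,\zeta$ be independent $N(0,1/2)$ variables and let $s=\lceil T/\sqrt L\rceil$. Put $\theta_t=(\xi+\zeta)\mathbf 1\{t\ge s\}$. The agent learns $\xi$ after one play, learns $\zeta$ after $s$ plays, and observes nothing else.

For $n=\lceil T\rceil$ we have $\bar\theta_n=c(\xi+\zeta)$ with $c=1-O(L^{-1/2})$, and $K=L+O(1)$. The least $k$ with $t_k<s$ is $k_1=\frac12\log L+O(1)$. Then $\rho(k)$ equals $0$ for $k<k_1$, equals $c^2/2$ for $k_1\le k<K$, and equals $c^2$ at $K$. Hence
\[
B_n=c\big(\sqrt{k_1}+\sqrt{K-k_1}\big)=\sqrt L+\sqrt{\tfrac12\log L}+O(1).
\]
Now consider the tax $\lambda=\sqrt L$. Between the two observations the agent only pays tax, so she should either retire after the first play or wait for $\zeta$. Waiting costs $\lambda(\Gamma_s-1)=(1+o(1))T$. Given $\xi$, it returns at most $T(\xi-\lambda)^++T\,\E[\zeta^+]$, and $\E[\zeta^+]<1/2$. So for large $T$, Lemma \ref{lem:gauss} gives
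\[
V^\lambda_\gamma\le-\lambda+T\,\E[(\xi-\lambda)^+]\le1-\lambda<0 .
\]
Thus $\lambda_\gamma\le\sqrt L$, and the error in Theorem \ref{thm:general} is at least $\sqrt{\frac12\log L}-O(1)$.

For Theorem \ref{thm:stationary}, take $R_t\equiv\theta\sim N(0,1)$. The index solves $(T-1)\E[(\theta-\lambda)^+]=\lambda$, and $\E[(\theta-\lambda)^+]\sim\phi(\lambda)/\lambda^2$. It follows that $U_\gamma-\lambda_\gamma\sim3(\log U_\gamma)/U_\gamma$.

\end{document}
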